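# The cost of a matrix subgradient in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subgradient method for convex vector optimization needs, at each iteration, one matrix that supports all scalarizations of the objective at once. For the Pareto order in $\mathbb R^m$, it is enough to stack $m$ scalar subgradients. We ask how many calls to a black-box oracle for scalar subgradients a deterministic procedure needs for other ordering cones. If the cone is not simplicial, no finite procedure always returns an exact matrix subgradient. For Lipschitz objectives, accuracy $\varepsilon$ on a unit ball and an unrestricted number of variables, the optimal number of calls has order $\varepsilon^{-1}$ for non-simplicial polyhedral cones, $\varepsilon^{-m/2}$ for the Lorentz cone in $\mathbb R^m$ ($m\ge3$), and $\varepsilon^{-(p+1)/2}$ for the cone of $p\times p$ positive semidefinite matrices ($p\geq2$). For every non-simplicial cone, our bounds match up to a logarithmic factor and a constant rescaling of $\varepsilon$. In this model, one approximate matrix subgradient can cost more than an approximate solution of the whole problem.

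**Keywords:** Nonsmooth optimization, oracle complexity, ordering cones, subdifferential, vector optimization.

**Mathematics Subject Classification (2020):** 90C29, 90C25, 90C60, 49J52.

## 1 Introduction

We begin with the notation. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $B[x;\rho]$ for a closed ball. Let $K\subset\mathbb R^m$, $m\geq2$, be a closed, convex and pointed cone with nonempty interior. It induces the order $\preceq$ and has dual cone $K^*$. Fix $e\in\operatorname{int}K$ and put
$$G=\{y\in K^*: y^Te=1\},\qquad |r|_G=\max_{y\in G}|y^Tr|\quad(r\in\mathbb R^m).$$
The set $G$ is compact, convex and of dimension $m-1$. The cone is *simplicial* if $G$ is a simplex.

A map $f:\mathbb R^n\to\mathbb R^m$ is $K$-convex if the scalarization $y^Tf$ is convex for every $y\in G$. Bello Cruz [3] proposed a subgradient method for finding weakly efficient points of such a map over a convex set. Each iteration starts by taking an element of
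$$\partial f(x)=\{U\in\mathbb R^{m\times n}: f(z)\succeq f(x)+U(z-x)\ \ \forall z\in\mathbb R^n\}.$$
This set is nonempty [13], but how does one find an element of it?

For $K=\mathbb R^m_+$, any subgradients of the components of $f$ can serve as the rows of $U$. For a general cone, the introduction of [3] starts from some $v\in\partial(y^Tf)(x)$ and writes $v=U^Ty$. A matrix obtained in this way depends on $y$, while an element of $\partial f(x)$ must serve all $y$ at once.

Stacking does not resolve this. Suppose that $G$ is not a simplex, and let $y_1,\dots,y_m\in G$ be a basis. Some $y=\sum_i\alpha_iy_i\in G$ has $\sum_i|\alpha_i|>1$. For $f(x)=|x|e$ on $\mathbb R$, the numbers $v_i=\operatorname{sign}\alpha_i$ are subgradients of $y_i^Tf$ at $0$. The stacked matrix has $y^TU=\sum_i|\alpha_i|>1$, so it is not in $\partial f(0)$. We therefore ask:

*How many scalar subgradients does it take to assemble one matrix subgradient?*

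Let $\mathcal F_n$ be the class of $K$-convex maps on $\mathbb R^n$ such that $y^Tf$ is $1$-Lipschitz for every $y\in G$. An *oracle* for $f$ assigns to each $(z,y)\in\mathbb R^n\times G$ the vector $f(z)$ and some $v\in\partial(y^Tf)(z)$. We translate the point of interest to the origin. For $0<\varepsilon<1$, we call $U$ an *$\varepsilon$-subgradient* if
$$f(x)\succeq f(0)+Ux-\varepsilon e\qquad\forall x\in B[0;1].\tag{1}$$
Let $Q_n(\varepsilon)$ be the least number of calls with which a deterministic procedure finds an $\varepsilon$-subgradient, for every $f\in\mathcal F_n$ and every oracle. Put $Q(\varepsilon)=\sup_nQ_n(\varepsilon)$.

The answer depends on the shape of $G$. For $|r|_G\le1$ and $\delta>0$, we call
$$D(r,\delta)=\{y\in G: y^Tr\le \min_{y'\in G}y'^Tr+\delta\}$$
a *$\delta$-cap*, and we call a minimizer of $y^Tr$ on $G$ an *apex* of it. Let $N(\delta)$ be the least size of a subset of $G$ that meets every $\delta$-cap. This is the number of vertices needed to approximate $G$ from inside within $\delta$. For non-simplicial $K$ and small $\varepsilon$, we prove that
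$$c\,\frac{N(24\varepsilon)}{\varepsilon\log(2N(24\varepsilon))}\le Q(\varepsilon)\le C\,\frac{N(\varepsilon/4)}{\varepsilon},\tag{2}$$
where $c,C>0$ depend only on $m$. For polyhedral, Lorentz and semidefinite cones we obtain the exact order of $Q(\varepsilon)$. For these cones we also determine $Q_n(\varepsilon)$, for every $n$, up to a factor $\log(1/\varepsilon)$. Our procedures use no function values, while the lower bounds allow them.

To our knowledge, this question has not been studied. The closest works on computing generalized Jacobians are those of Nesterov [15] and of Khan and Barton [11], which use lexicographic directional derivatives along $n$ directions. Our rapidly decreasing steps borrow the lexicographic idea, but we have no access to such derivatives, and the number of steps in our main algorithm does not depend on $n$. Subgradients of scalar functions have been computed by random perturbation in [10, 12].

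Our lower bound builds on the resisting oracles of Nemirovski and Yudin [14]. Directions hidden from all queries were used in [9] to separate deterministic from randomized nonconvex optimization. The qualitative distinction between simplicial and other cones is familiar from the theory of tensor products of cones [1].

The paper is arranged as follows. Section 2 describes the main algorithm, and Section 3 collects auxiliary facts. Section 4 proves the upper and lower bounds.

## 2 A method for assembling matrix subgradients

The problem is invariant under linear changes of coordinates in $\mathbb R^m$. For the algorithm and its analysis, we choose coordinates in which the smallest-volume ellipsoid containing $G\cup(-G)$ is the Euclidean unit ball. Matrices carry the Frobenius norm $\|\cdot\|_F$. Define the closed convex set
$$\mathcal B=\{A\in\mathbb R^{m\times n}:\|A^Ty\|\le1\ \ \forall y\in G\}.$$
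Let $N=N(\varepsilon/4)$, and let $y_1,\dots,y_N\in G$ meet every $\varepsilon/4$-cap. Put $S=\lceil4\sqrt m/\varepsilon\rceil$ and $\gamma=1/(16S^2)$.

**Algorithm M**

**Initialization step:** Set $z_1=0$, $A_0=0$ and $\lambda_j^0=0\in\mathbb R^n$ for $1\le j\le N$.

**Iterative step** ($s=1,\dots,S$): For $j=1,\dots,N$ in turn, put $t=(s-1)N+j$, obtain $v_j^s\in\partial(y_j^Tf)(z_t)$, and set
$$d_j^s=\lambda_j^{s-1}+v_j^s-A_{s-1}^Ty_j,\qquad z_{t+1}=z_t+\gamma^t\,\frac{d_j^s}{\|d_j^s\|}.\tag{3}$$
If $d_j^s=0$, use any unit vector in place of the quotient. After these $N$ calls, let $A_s$ be the orthogonal projection of $A_{s-1}$ onto
$$\mathcal C_s=\{A\in\mathcal B:\langle v_j^s-A^Ty_j,d_j^s\rangle\le4\gamma\|d_j^s\|,\ \ 1\le j\le N\},\tag{4}$$
and set
$$\lambda_j^s=\lambda_j^{s-1}+v_j^s-A_s^Ty_j\qquad(1\le j\le N).\tag{5}$$

**Output:** $U=\frac1S\sum_{s=1}^SA_s$.

The vector $\lambda_j^s$ accumulates the disagreement between the oracle and the trial matrices, like a multiplier in the alternating direction method [7]. Each step in (3) is much longer than all later steps together. As a result, every answer of the oracle yields a linear inequality for a true matrix subgradient at the final point, although that matrix is never observed.

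Two cases need no such procedure. If $G$ is a simplex, stacking the answers at its $m$ vertices gives an element of $\partial f(0)$. If randomization is allowed, draw $z$ uniformly from $B[0;\varepsilon/2]$. Almost surely $f$ is differentiable at $z$, so $m$ calls determine its Jacobian there. This Jacobian is an $\varepsilon$-subgradient by Lemma 1 below.

## 3 Preliminary

**Lemma 1.** *Let $f\in\mathcal F_n$ and $z\in\mathbb R^n$. Then $\emptyset\ne\partial f(z)\subset\mathcal B$. If $y\in G$ and $v\in\partial(y^Tf)(z)$, then*
$$y^Tf(x)\ge y^Tf(0)+\langle v,x\rangle-2\|z\|\qquad\forall x\in\mathbb R^n.$$

*Proof.* Nonemptiness is [13, Theorem 4.12]. Indeed, any limit of Jacobians at points of differentiability tending to $z$ belongs to $\partial f(z)$. For $U\in\partial f(z)$ we have $U^Ty\in\partial(y^Tf)(z)$. The remaining claims follow from the Lipschitz condition and the scalar subgradient inequality. □

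**Lemma 2.** *(i) In the coordinates of Section 2, $\|y\|\le1$ for $y\in G$, and $\|A\|_F^2\le m$ for $A\in\mathcal B$.*

*(ii) If $y_0$ is the centroid of $G$, then $(my_0-y)/(m-1)\in G$ for all $y\in G$.*

*Proof.* John's theorem [2] gives points $g_i\in G$ and weights $c_i>0$ with $\sum_i c_ig_ig_i^T=I$ and $\sum_i c_i=m$. Thus $\|A\|_F^2=\sum_i c_i\|A^Tg_i\|^2\le m$. Item (ii) is Minkowski's centroid inequality in dimension $m-1$; see [4, §34]. □

**Lemma 3.** *If $K$ is not simplicial, there are $\delta_0\in(0,1]$, disjoint finite index sets $I,J$, and pairwise disjoint caps $D_i=D(r_i,\delta_0)$ with apexes $\bar y_i$, $i\in I\cup J$, such that*
$$\operatorname{conv}\{\bar y_i:i\in I\}\cap\operatorname{conv}\{\bar y_i:i\in J\}\ne\emptyset.\tag{6}$$

*Proof.* The set $G$ is the closed convex hull of its exposed points, so it has at least $m+1$ of them. Radon's theorem partitions $m+1$ such points as in (6). Choose $r_i$ so that $\bar y_i$ is the unique minimizer of $y^Tr_i$ on $G$. By compactness, $D(r_i,\delta)$ shrinks to $\bar y_i$ as $\delta\downarrow0$. □

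The lower bound uses a packing counterpart of $N(\delta)$.

**Definition 1.** *A number $M\ge1$ is $\delta$-admissible if there are finitely many $\delta$-caps $D_j$ and weights $\pi_j\ge0$, with $\sum_j\pi_j=1$, such that*
$$\sum_{j:\,y\in D_j}\pi_j\le\frac1M\qquad\forall y\in G.\tag{7}$$
*We denote by $M(\delta)$ the supremum of these numbers.*

In particular, $M(\delta)$ is at least the size of any family of pairwise disjoint $\delta$-caps. The next lemma is a standard use of $\varepsilon$-nets in polytope approximation; compare [6].

**Lemma 4.** *There is $C_m$, depending only on $m$, such that $M(\delta)\le N(\delta)$ and $N(3\delta)\le C_mM(\delta)\log(2M(\delta))$.*

*Proof.* For the first inequality, sum (7) over a set meeting all $\delta$-caps.

For the second, take a finite $\delta$-net $\{r_j\}$ of the unit ball of $|\cdot|_G$. If $|r-r_j|_G\le\delta$, then $D(r_j,\delta)\subset D(r,3\delta)$. The points of $G$ have only finitely many membership patterns in the caps $D(r_j,\delta)$. The minimax theorem for matrix games therefore gives a finitely supported probability measure on $G$ for which each of these caps has mass at least $1/M(\delta)$.

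By the theorem of Haussler and Welzl [8], some $C_mM(\delta)\log(2M(\delta))$ or fewer points of the support meet every half-space of at least this mass. These points meet every $3\delta$-cap. □

## 4 Complexity analysis

We first show that Algorithm M is well defined and that its trial matrices move little.

**Proposition 1.** *The sets $\mathcal C_s$ are nonempty, $\|z_t\|\le2\gamma$ for all $t$, and*
$$\sum_{s=1}^S\|A_s-A_{s-1}\|_F^2\le m.$$

*Proof.* The bound on $z_t$ follows from (3). Let $t=(s-1)N+j$, and let $\hat d$ be the unit direction of step $t$. Every later iterate $z_\tau$ satisfies
$$z_\tau-z_t=\gamma^t(\hat d+\xi),\qquad\|\xi\|\le2\gamma.$$
For $V\in\partial f(z_\tau)$, monotonicity of $\partial(y_j^Tf)$ gives $\langle V^Ty_j-v_j^s,\hat d+\xi\rangle\ge0$. Both subgradients have norm at most one, so
$$\langle v_j^s-V^Ty_j,d_j^s\rangle\le4\gamma\|d_j^s\|.$$
Thus $\partial f(z_\tau)\subset\mathcal C_s$ whenever $\tau>sN$. Taking $\tau=sN+1$ shows that the projection in round $s$ exists.

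Now take $V\in\partial f(z_{SN+1})$. It belongs to every $\mathcal C_s$, whence
$$\|A_s-A_{s-1}\|_F^2\le\|A_{s-1}-V\|_F^2-\|A_s-V\|_F^2.$$
Sum over $s$ and apply Lemma 2(i). □

The key estimate bounds each accumulated disagreement independently of $S$, $N$ and $n$.

**Proposition 2.** *For every $j$, $\|\lambda_j^S\|^2\le m+1$.*

*Proof.* Put $q=v_j^s-A_s^Ty_j$ and $a=(A_s-A_{s-1})^Ty_j$. Then $\lambda_j^s=\lambda_j^{s-1}+q$ and $d_j^s=\lambda_j^{s-1}+q+a$. Hence
$$\|\lambda_j^s\|^2-\|\lambda_j^{s-1}\|^2=2\langle q,d_j^s\rangle-\|q\|^2-2\langle q,a\rangle\le2\langle q,d_j^s\rangle+\|a\|^2.$$
All trial matrices lie in $\mathcal B$, so (3) and (5) give $\|d_j^s\|\le2S$. By (4), $2\langle q,d_j^s\rangle\le16\gamma S=1/S$. Moreover, $\|a\|\le\|A_s-A_{s-1}\|_F$. Summing over $s$ and using Proposition 1 proves the claim. □

When $n$ is small, bisection is cheaper.

**Proposition 3.** *An $\varepsilon$-subgradient can be found with $m+n\lceil\log_2(80m^2\sqrt n/\varepsilon)\rceil$ calls.*

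*Proof.* Let $\phi=y_0^Tf$, where $y_0$ is the centroid of $G$, and put $\theta=\varepsilon/(10m^2\sqrt n)$.

Given a ball $B[z;\rho]$ and a unit vector $w$, query $\phi$ at $z\pm\rho w/2$. The $w$-components of the two subgradients differ by at most $2$. Bisect the segment repeatedly, keeping the half on which this difference is smaller. After $\lceil\log_2(2/\theta)\rceil$ bisections, we have points $z'\pm hw$ with subgradients $v^\pm$ such that $\langle v^+-v^-,w\rangle\le\theta$.

By monotonicity, every subgradient $v$ of $\phi$ at a point of $B[z';\theta h]$ satisfies
$$\langle v^-,w\rangle-2\theta\le\langle v,w\rangle\le\langle v^+,w\rangle+2\theta.$$
Also, $B[z';\theta h]\subset B[z;\rho]$. Start from $B[0;\varepsilon/4]$ and apply this step successively to the $n$ coordinate vectors. The center $z$ of the last ball has $\operatorname{diam}\partial\phi(z)\le5\theta\sqrt n$.

For $y\in G$, the function $m\phi-y^Tf$ is convex by Lemma 2(ii). A translate of $\partial(y^Tf)(z)$ therefore lies in $m\,\partial\phi(z)$, and so $\operatorname{diam}\partial(y^Tf)(z)\le5m\theta\sqrt n$.

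Choose $g_1,\dots,g_m\in G$ with maximal absolute determinant. By Cramer's rule, every $y\in G$ has coordinates in $[-1,1]$ in this basis. Query each $(z,g_i)$ and define $U$ by letting $U^Tg_i$ be the returned subgradient. For $V\in\partial f(z)$ and $y\in G$,
$$\|(U-V)^Ty\|\le5m^2\theta\sqrt n=\varepsilon/2.$$
Since $2\|z\|\le\varepsilon/2$, Lemma 1 gives (1). □

**Theorem 1.** *For every $n$ and every $0<\varepsilon<1$,*
$$Q_n(\varepsilon)\le\min\left\{\left\lceil\frac{4\sqrt m}{\varepsilon}\right\rceil N(\varepsilon/4),\ \ m+n\left\lceil\log_2\frac{80m^2\sqrt n}{\varepsilon}\right\rceil\right\}.$$

*Proof.* It remains to show that the output $U$ of Algorithm M satisfies (1). By (5),
$$\frac1S\sum_{s=1}^Sv_j^s=U^Ty_j+\frac{\lambda_j^S}{S}.$$
Let $\|x\|\le1$ and $r=f(x)-f(0)-Ux$. Average the inequality of Lemma 1 over the answers $v_j^1,\dots,v_j^S$. By Propositions 1 and 2,
$$y_j^Tr\ge-\frac{\sqrt{m+1}}S-4\gamma\ge-\frac{2\sqrt m}S\ge-\frac\varepsilon2\qquad(1\le j\le N).$$
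Since $U\in\mathcal B$, we have $|r|_G\le2$. Some $y_j$ lies in $D(r/2,\varepsilon/4)$, and therefore $\min_{y\in G}y^Tr\ge y_j^Tr-\varepsilon/2\ge-\varepsilon$. This is (1). □

We turn to lower bounds. The first one explains why we allow an error.

**Proposition 4.** *Let $K$ be non-simplicial and $n\ge1$. No deterministic procedure stops after finitely many calls with an element of $\partial f(0)$ for every $f\in\mathcal F_n$ and every oracle.*

*Proof.* It suffices to treat $n=1$, since we may let $f$ depend only on the first variable. Use Lemma 3, and put $\theta=\delta_0/8$ and $k_i=(r_i-(\bar y_i^Tr_i)e)/\delta_0$. Then $k_i\in K$, $\bar y_i^Tk_i=0$, $|k_i|_G\le2/\delta_0$, and $y^Tk_i>1$ for $y\in G\setminus D_i$.

Run the procedure on $\psi e$, where $\psi(z)=(|z|+\sqrt{1+z^2}-1)/2$. At $(0,y)$, let the oracle return the subgradient $\theta$ if $y\in\bigcup_{i\in I}D_i$, and $0$ otherwise. Let $U$ be the output. Choose $\rho\in(0,1)$ smaller than $|z|$ for every nonzero queried point $z$.

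Fix $i\in I\cup J$ and set
$$(a^-,a^+)=(\theta(e-k_i),\,\theta e)\ \text{ if }i\in I,\qquad(a^-,a^+)=(0,\,\theta k_i)\ \text{ if }i\in J.$$
Then $|a^\pm|_G\le1/2$, and the subgradient assigned to $(0,y)$ lies in $[y^Ta^-,y^Ta^+]$ for every $y\in G$. With $\chi(z)=\min\{z,(\rho-z)_+^2/12\}$ for $z\ge0$, define
$$f(z)=\begin{cases}\psi(z)e-\chi(z)(e/2-a^+),&z\ge0,\\ \psi(z)e-\chi(-z)(e/2+a^-),&z\le0.\end{cases}$$
On $(0,1)$ we have $\chi''\le1/6\le\psi''$ in the sense of distributions, and $\chi$ vanishes on $[\rho,\infty)$. Hence each $y^Tf$ is convex on both half-lines. The one-sided derivatives of $f$ at $0$ are $a^-\preceq a^+$, so $f$ is $K$-convex. It equals $\psi e$ at $0$ and outside $(-\rho,\rho)$. Thus $f\in\mathcal F_1$, and $f$ is consistent with all answers.

Correctness on these maps forces $\bar y_i^TU=\theta$ for $i\in I$ and $\bar y_i^TU=0$ for $i\in J$. This contradicts (6). □

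For the quantitative bound, consider a deterministic procedure that finds an $\varepsilon$-subgradient with $T$ calls, where $n\ge2T+1$. Linear maps show that $T\ge1$. We may assume that the procedure makes exactly $T$ distinct calls $(z_t,y_t)$. From now on $z_t$ and $y_t$ refer to these calls.

Fix an integer $b\ge1$ and divide the calls into consecutive blocks of length $b$, the last possibly shorter. Let $S=\lceil T/b\rceil$ be the number of blocks, and put $\eta=1/(2\sqrt S)$. We answer the calls by growing a tree whose nodes $\nu$ carry vectors $p_\nu\in\mathbb R^n$. Initially there is only a root $o$, with $p_o=0$.

At call $t$, choose an existing node $\mu$ that maximizes $\langle p_\mu,z_t\rangle$.

- If $\mu$ was created during the current block, put $\nu(t)=\mu$.
- Otherwise create a child $\nu(t)$ of $\mu$, with $p_{\nu(t)}=p_\mu+\eta w_{\nu(t)}$. Here $w_{\nu(t)}$ is a unit vector orthogonal to $z_1,\dots,z_t$ and to all earlier vectors $w_\nu$.

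Return the value $\langle p_{\nu(t)},z_t\rangle e$ and the subgradient $p_{\nu(t)}$.

Each node $\nu\ne o$ is used only during the block in which it was created, and its parent $\nu'$ was created before that block. The tree therefore has depth at most $S$, and $\|p_\nu\|\le1/2$. Let $W$ be the span of the vectors $w_\nu$.

**Proposition 5.** *The output $U$ of the procedure satisfies, for all $y\in G$, $u\in W$ and $k\in\mathbb R^m$,*
$$y^TUu\le\max_{1\le t\le T}\{\langle p_{\nu(t)},u\rangle+(y-y_t)^Tk\}+\varepsilon(\|u\|+4|k|_G).\tag{8}$$

*Proof.* Every vector $w_\nu$ created at or after call $t$ is orthogonal to $z_t$. Hence $\nu(t)$ maximizes $\langle p_\nu,z_t\rangle$ over the final tree.

Choose a unit vector $w_0$ orthogonal to $W$ and to all $z_t$. Let $H=\pm kw_0^T/(4|k|_G)$, with $H=0$ if $k=0$, and define
$$f_H(z)=\max_t\{\langle p_{\nu(t)},z\rangle-y_t^THz\}\,e+Hz.$$
For $y\in G$,
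$$y^Tf_H(z)=\max_t\langle p_{\nu(t)}+H^T(y-y_t),z\rangle.$$
The vectors in this maximum have norm at most one, so $f_H\in\mathcal F_n$.

Since $Hz_t=0$, we have $f_H(z_t)=\langle p_{\nu(t)},z_t\rangle e$. Also $y_t^Tf_H(z)\ge\langle p_{\nu(t)},z\rangle$ for all $z$, with equality at $z_t$. Thus all answers are valid for $f_H$, and $U$ is an $\varepsilon$-subgradient of $f_H$. By positive homogeneity,
$$y^TUz\le y^Tf_H(z)+\varepsilon\|z\|\qquad\forall z\in\mathbb R^n.$$
Take $z=u\pm4|k|_Gw_0$, with the same sign as in $H$, so that $Hz=k$. Averaging the two resulting inequalities gives (8). □

To use (8), let $g$ be a function from the nodes to $\{0,1\}$ with $g(o)=0$, and put
$$u_g=\eta^{-1}\sum_{\nu\ne o}(g(\nu)-g(\nu'))w_\nu.$$
Then
$$\langle p_\nu,u_g\rangle=g(\nu),\qquad\|u_g\|^2=4S\sum_{\nu\ne o}(g(\nu)-g(\nu'))^2.\tag{9}$$
Taking $u=-u_g$ and $k=0$ in (8) gives
$$y^TUu_g\ge-\varepsilon\|u_g\|\qquad\forall y\in G.\tag{10}$$
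Next, let $D=D(r,\delta)$ have apex $\bar y$. The quantity $(\bar y-y_t)^Tr/\delta$ is nonpositive for all $t$, and it is less than $-1$ when $y_t\notin D$. Apply (8) with $y=\bar y$, $k=r/\delta$, and first $u=-u_g$, then $u=u_g$. We obtain
$$\bar y^TUu_g\ge1-\varepsilon\|u_g\|-\frac{4\varepsilon}\delta\quad\text{if }g(\nu(t))=1\text{ whenever }y_t\in D,\tag{11}$$
$$\bar y^TUu_g\le\varepsilon\|u_g\|+\frac{4\varepsilon}\delta\quad\text{if }g(\nu(t))=0\text{ whenever }y_t\in D.\tag{12}$$

**Theorem 2.** *Let $K$ be non-simplicial, and let $0<\varepsilon\le\min\{\delta_0/16,\,1/(24\sqrt m)\}$, with $\delta_0$ as in Lemma 3. Then, for every $n$,*
$$Q_n(\varepsilon)\ge\min\left\{\frac n2,\ \frac{M(8\varepsilon)}{192\,m^{3/2}\,\varepsilon}\right\}.$$

*Proof.* Let $T=Q_n(\varepsilon)<n/2$, so that the construction above applies. Let $M$ be $8\varepsilon$-admissible. It suffices to prove that $T\ge M/(192m^{3/2}\varepsilon)$.

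*Case 1: $M<4m$.* Take $b=1$, so that $S=T$ and every call creates its own node. With the caps of Lemma 3, put $g(\nu(t))=1$ if $y_t\in\bigcup_{i\in I}D_i$, and let $g$ vanish at all other nodes. By (9), $\|u_g\|\le2T$.

Inequality (11) applies to $\bar y_i$ for $i\in I$, and (12) applies for $i\in J$. At a common point of the two convex hulls in (6), they give
$$1\le4\varepsilon T+8\varepsilon/\delta_0.$$
Hence $T\ge1/(8\varepsilon)\ge M/(32m\varepsilon)$, which is enough.

*Case 2: $M\ge4m$.* Take $b=\lfloor M/(4m)\rfloor\ge M/(8m)$. Let the $8\varepsilon$-caps $D_j$, with apexes $\bar y_j$ and weights $\pi_j$, satisfy (7).

For a node $\nu$, consider the calls $t$ for which $\nu(t)$ is $\nu$ or an ancestor of $\nu$. Let $Z_\nu$ consist of the last $b$ of them, or of all of them if there are fewer. Thus $Z_o=\emptyset$.

Let $n_\nu$ be the number of calls with $\nu(t)=\nu$. These calls lie in one block, later than the blocks of the ancestors of $\nu$. They therefore all belong to $Z_\nu$, and
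$$|Z_\nu\triangle Z_{\nu'}|\le2n_\nu\quad(\nu\neq o),\qquad\sum_{\nu\ne o}n_\nu=T.\tag{13}$$

Define $g_j(\nu)=1$ if $y_t\in D_j$ for some $t\in Z_\nu$, and $g_j(\nu)=0$ otherwise. Write $u_j=u_{g_j}$. By (7),
$$\sum_j\pi_jg_j(\nu)\le\frac bM\le\frac1{4m}\qquad\text{for every node }\nu.\tag{14}$$
If $g_j(\nu)\ne g_j(\nu')$, then $y_t\in D_j$ for some $t\in Z_\nu\triangle Z_{\nu'}$. Put $E=\sum_j\pi_j\|u_j\|$. By (7), (9) and (13),
$$E^2\le\sum_j\pi_j\|u_j\|^2\le4S\,\frac{2T}M\le\frac{8S^2b}M\le\frac{2S^2}m.\tag{15}$$

Inequality (11) gives $\bar y_j^TUu_j\ge1/2-\varepsilon\|u_j\|$. By Lemma 2(ii), $my_0=\bar y_j+(m-1)y'_j$ for some $y'_j\in G$. Applying (10) to $y'_j$, we get
$$m\,y_0^TUu_j\ge\tfrac12-m\varepsilon\|u_j\|.$$
On the other hand, (8) with $k=0$ and $u=\sum_j\pi_ju_j$, together with (14), gives
$$\sum_j\pi_j\,y_0^TUu_j\le\frac1{4m}+\varepsilon E.$$
Combining the last two inequalities with (15),
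$$\tfrac14\le2m\varepsilon E\le2\sqrt{2m}\,\varepsilon S.$$
Thus $S\ge1/(12\sqrt m\,\varepsilon)\ge2$, and
$$T>b(S-1)\ge\frac{bS}2\ge\frac{M}{192\,m^{3/2}\,\varepsilon}.\qquad\square$$

We now combine the two theorems.

**Corollary 1.** *For every non-simplicial cone, (2) holds for all sufficiently small $\varepsilon$. Moreover, consider the following cones and exponents.*

| Ordering cone | $\alpha$ |
|---|---|
| Polyhedral and non-simplicial | $1$ |
| Lorentz cone in $\mathbb R^m$, $m\ge3$, with $e=(1,0,\dots,0)$ | $m/2$ |
| Real positive semidefinite $p\times p$ matrices, $p\ge2$, with $e=I$ | $(p+1)/2$ |

*For each of them there are $c,C>0$, depending only on $K$ and $e$, such that for all $n$ and all sufficiently small $\varepsilon$,*
$$c\min\{n,\varepsilon^{-\alpha}\}\le Q_n(\varepsilon)\le C\min\{n\log(1/\varepsilon),\varepsilon^{-\alpha}\}.$$
*In particular, $Q(\varepsilon)=\Theta(\varepsilon^{-\alpha})$.*

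*Proof.* Inequality (2) follows from Theorems 1 and 2 and Lemma 4. For the second claim, note that $\log(n/\varepsilon)=O(\log(1/\varepsilon))$ when $n\le\varepsilon^{-\alpha}$. It therefore suffices to show that $M(\delta)$ and $N(\delta)$ both have order $\delta^{1-\alpha}$.

In the polyhedral case, $M(\delta)\ge1$, and the vertices of $G$ meet every cap.

For the Lorentz cone, $G=\{1\}\times B[0;1]$, with the ball in $\mathbb R^{m-1}$. If $a$ is a unit vector, the cap $D((0,-a),\delta)$ lies within distance $\sqrt{2\delta}$ of $(1,a)$. Conversely, a $\sqrt{2\delta}$-net of the unit sphere gives a set meeting every $\delta$-cap. The packing and covering numbers of this sphere at scale $\sqrt\delta$ have order $\delta^{-(m-2)/2}$.

For the semidefinite cone, $G$ consists of the positive semidefinite matrices of trace one, and $|\cdot|_G$ is the spectral norm. Let $a,a'$ be unit vectors. The largest eigenvalue of $aa^T+a'a'^T$ is $1+|\langle a,a'\rangle|$. Hence the caps $D(-aa^T,\delta)$ and $D(-a'a'^T,\delta)$ are disjoint when $\|a\pm a'\|>2\sqrt\delta$ for both signs.

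Conversely, let $|r|_G\le1$, and let $a$ be a unit eigenvector for the least eigenvalue of $r$. Then
$$a'^Tra'\le a^Tra+2(1-\langle a,a'\rangle^2)\le a^Tra+2\|a-a'\|^2.$$
So the matrices $a'a'^T$, with $a'$ in a $\sqrt{\delta/2}$-net of the unit sphere of $\mathbb R^p$, meet every $\delta$-cap. Both counts have order $\delta^{-(p-1)/2}$. □

By the theorem of Bronshtein and Ivanov [5], every cone in $\mathbb R^m$ has $N(\delta)=O(\delta^{-(m-2)/2})$. Thus $Q(\varepsilon)=O(\varepsilon^{-m/2})$ always, and the Lorentz cone attains the largest possible exponent.

These bounds can be compared with the cost of optimization. With $O(\varepsilon^{-2})$ calls, the classical subgradient method finds an $\varepsilon$-minimizer $x$ of one scalarization on $B[0;1]$; see [14]. No point $\hat x$ of this ball then has $f(x)-f(\hat x)-\varepsilon e\in\operatorname{int}K$, so $x$ is weakly efficient up to $\varepsilon$. For Lorentz cones with $m\ge5$ and semidefinite cones with $p\ge4$, in high dimension, a single $\varepsilon$-subgradient is therefore harder to obtain deterministically than such a solution.

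Our results concern oracle calls in exact arithmetic. They do not restrict procedures that can read a formula for $f$. The geometric steps of Algorithm M also require high precision, and we do not know whether its bound can be attained with steps bounded below by a power of $\varepsilon$. We also leave open whether the logarithmic factors in (2) and in the bound for small $n$ can be removed.
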